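\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\RC}{\mathcal{R}_C}
\newcommand{\RB}{\mathcal{R}_B}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of the Regret Bound for Multi-Objective\\ Bayesian Optimization using Random Scalarizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random scalarizations let a practitioner steer Bayesian optimization towards a chosen part of a Pareto front. Paria, Kandasamy and P\'oczos bounded the expected cumulative regret of this method for both upper confidence bounds (UCB) and Thompson sampling (TS). Existing proofs of such bounds round points to a grid and treat the two algorithms separately. For TS, they also need a regularity estimate for the posterior standard deviation. We give one argument for both algorithms, about a page long, that needs no such estimate. It represents each cell of the domain by its point of least posterior variance, and it never rounds a query. The proof has explicit constants and uses a weaker smoothness assumption than the original.
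\end{abstract}

\section{Introduction}

Bayesian optimization (BO) uses a probabilistic model to decide where an expensive function should be evaluated next. Often one evaluation returns $K$ competing objectives, and only some of the trade-offs between them are of interest. \citet{paria} express this preference as a distribution over \emph{scalarizations}, which are monotone maps from $\R^K$ to $\R$. Their algorithm, MOBO-RS, draws a scalarization in each round and applies it to either an upper confidence bound or a posterior sample. Their main theorem bounds the expected regret over $T$ rounds by a multiple of $LK\sqrt{Td\gamma_T\ln T}$. Here $L$ is the Lipschitz constant of the scalarizations, $d$ is the input dimension, and $\gamma_T$ is the maximum information gain.

The difficulty in proving this comes from the continuous domain. A union bound controls the posterior error on a finite grid, whereas the information gain controls the posterior variance at the queried points. An analysis of TS must therefore compare the variance at a query with the variance at a nearby grid point.

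In this paper we make that comparison trivial. The union bound is applied conditionally on the data, so the grid may depend on the data. We take from each small cell \emph{the point of least posterior variance}. Our contributions are the following.
\begin{enumerate}
\item We prove the main theorem of \citet{paria}, and the refined version in their appendix, from three lemmas of a few lines each (Appendix~\ref{app:main}).
\item We derive the accompanying bound on the Bayes regret by a counting argument, with no continuity assumption in the scalarization parameter (Appendix~\ref{app:bayes}).
\end{enumerate}

\subsection*{Related Work}

\citet{srinivas} introduced the information gain analysis of GP-UCB and its extension to continuous domains by discretization. \citet{russo} showed that the same confidence bounds control the Bayesian regret of TS. Our Lemma~\ref{lem:decomp} is their decomposition, in the scalarized form due to \citet{paria}, and our Lemma~\ref{lem:info} is due to \citet{srinivas}. We prove both here.

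\citet{paria} first treat finite domains. Following \citet{kandasamy}, they then pass to continuous domains through a three-term decomposition for UCB and a four-term decomposition for TS. The latter applies the information gain bound at rounded queries, which are not the points observed. \citet{takeno24} pointed out that this step is unproved in \citet{kandasamy}. They repaired it, for one objective, with a Lipschitz bound on the posterior standard deviation for linear, squared exponential and Mat\'ern kernels \citep[Theorem~E.4]{kusakawa}. \citet{curi} give a bound of this kind in the kernel metric. The repaired TS proof, together with the UCB proof in \citet{takeno23}, is the simplest complete treatment we know. The same Lipschitz bound is still used by \citet{takeno26} and \citet{sugiura}. \citet{roy} avoid discretization, but study fractional posteriors in the frequentist setting.

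The closest precedent for our Lemma~\ref{lem:over} is the uniform error bound of \citet{lederer}. It uses a fixed grid and moduli of continuity for the posterior mean and standard deviation, computed from the Gram matrix. Choosing a point of least variance also has a precedent: frequentist analyses of TS compare with the least uncertain ``unsaturated'' action \citep{agrawal,chowdhury}. We have not seen this choice used to build the grid, and it is the only ingredient of the main proof that we claim as new.

The resulting proof is simpler in three respects.
\begin{enumerate}
\item \emph{One decomposition:} UCB and TS differ in a single sentence, and there is no preliminary finite case.
\item \emph{No rounded queries:} The information gain bound is used only at the observed points.
\item \emph{No kernel estimates:} We need neither a modulus of continuity nor a lower bound for the posterior standard deviation.
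\end{enumerate}

\section{Background}

\textbf{Gaussian Processes.}
Let $\X\subseteq[0,1]^d$ be compact. The objectives $f=(f_1,\dots,f_K)$ form a centered, $\R^K$-valued Gaussian process (GP) on $\X$, with known covariance and $\operatorname{Var}f_k(x)\le1$. Write $\Lip(g)$ for the Lipschitz constant of $g:\X\to\R$ in the $\ell_\infty$-norm. Our smoothness assumption is that, for some $M>0$,
\begin{equation}\label{eq:smooth}
\E\Lip(f_k)\le M\qquad\text{for all }k.
\end{equation}
\citet[Appendix~B.2]{paria} assume smooth stationary kernels, for which \citet{ghosal} give tail bounds $\mathbb P(\sup_{[0,1]^d}|\partial_if_k|>J)\le Ae^{-(J/B)^2}$. Integrating over $J$ and summing over $i$ gives \eqref{eq:smooth} with $M=dAB\sqrt\pi/2$.

\medskip\noindent
\textbf{Bayesian Optimization.}
In round $t$ the learner picks $x_t\in\X$, using past data and independent randomness, and observes $y_t=f(x_t)+\varepsilon_t$. The noise terms $\varepsilon_{tk}\sim\mathcal N(0,\sigma_k^2)$, with $\sigma_k>0$, are drawn independently. Let $\Hc_t$ be the history before round $t$. Given $\Hc_t$, the law of $f$ is the GP obtained by conditioning on the observations as though the queries had been fixed in advance. We write $\mu_{tk}(x)$ and $w_{tk}(x)$ for the posterior mean and standard deviation of $f_k(x)$, and $\mu_t(x),w_t(x)\in\R^K$ for the corresponding vectors. The function $w_{tk}$ is continuous, is at most $1$, and depends only on $x_1,\dots,x_{t-1}$ \citep[see][]{rasmussen}.

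\section{Our Approach}

We recall the algorithm of \citet{paria} and then describe the idea of the analysis.

\subsection{Random Scalarizations}

Each scalarization $s_\lambda:\R^K\to\R$ is nondecreasing in every coordinate and $L_\lambda$-Lipschitz in the $\ell_1$-norm. The user supplies a distribution $p$ for $\lambda$, with $\E L_\lambda<\infty$. Round $t$ begins with a draw $\lambda_t\sim p$, independent of $f$ and $\Hc_t$.

\subsection{Scalarized Thompson Sampling and UCB}

Fix $0\le\beta_1\le\beta_2\le\cdots$ and put $u_t=\mu_t+\sqrt{\beta_t}\,w_t$. MOBO-RS queries
\[
x_t=\argmax_{x\in\X}s_{\lambda_t}(u_t(x))\quad\text{(UCB)}
\qquad\text{or}\qquad
x_t=\argmax_{x\in\X}s_{\lambda_t}(f'_t(x))\quad\text{(TS)},
\]
where $f'_t$ is a fresh draw from the posterior. Ties are broken by a fixed measurable rule. For TS, the sequence $\beta_t$ appears only in the analysis.

\subsection{Points of Least Variance}

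We bound the amount by which $f_k$ exceeds $u_{tk}$ anywhere in $\X$. This excess is the difference of two terms,
\[
f_k-u_{tk}=(f_k-\mu_{tk})-\sqrt{\beta_t}\,w_{tk}.
\]
The first term varies little over a small cell, because $\mu_{tk}$ is an average of sample paths. Moving to the minimizer of $w_{tk}$ in the cell can only reduce the term being subtracted. So it is enough to control the excess at one point per cell, where it is a Gaussian variable.

\section{Regret Bounds}

The instantaneous and cumulative regrets are
\[
r_t=\max_{x\in\X}s_{\lambda_t}(f(x))-s_{\lambda_t}(f(x_t)),
\qquad \RC(T)=\sum_{t=1}^Tr_t .
\]
Expectations are over $f$, the noise, the $\lambda_t$ and the posterior draws.

\medskip\noindent
\textbf{Maximum Information Gain.}
Let $\gamma_{Tk}$ be the largest mutual information between $f_k$ and its noisy observations at $T$ fixed points of $\X$. As usual, points may be repeated.

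\medskip\noindent
\textbf{Regret Bounds.}
Suppose that $L_\lambda\le L$, $\sigma_k\le\sigma$ and $\gamma_{Tk}\le\gamma_T$ for all $\lambda$ and $k$. The following is Theorem~1 of \citet{paria}.

\begin{theorem}\label{thm:main}
For TS, and for UCB with $\beta_t=cd\ln t$ and any fixed $c\ge2$,
\[
\E\RC(T)=O\left(L\left[\frac{K^2Td\gamma_T\ln T}{\ln(1+\sigma^{-2})}\right]^{1/2}\right).
\]
\end{theorem}

We deduce it from Theorem~\ref{thm:final}, an explicit bound that holds for every $T$ and every nondecreasing schedule $\beta_t$. That bound also covers the schedule in the appendix of \citet{paria}, and keeps their finer dependence on $L_\lambda$, $\sigma_k$ and $\gamma_{Tk}$.

\medskip\noindent
\textbf{Correlated Objectives.}
For independent objectives, the posterior consists of $K$ separately updated GPs, as in the original algorithm. \citet{paria} remark that their UCB proof does not need independence. That proof uses the fact that $f_k(x)$ has law $\mathcal N(\mu_{tk}(x),w_{tk}(x)^2)$ given the \emph{whole} history, so for correlated objectives it requires the joint posterior. We prove the theorem in this generality for both algorithms. We make no claim for correlated objectives that are modeled as independent. Appendix~\ref{app:aux} shows that the finite-domain bound on which the original proof rests is false in that case.

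\section{Conclusion}

A grid that depends on the posterior variance gives a confidence bound over the whole domain at almost no cost. With that bound in hand, one decomposition handles scalarized UCB and TS. Lemma~\ref{lem:over} holds however the queries are chosen, so it may also shorten other Bayesian analyses that rely on a Lipschitz bound for the posterior standard deviation.

\begin{thebibliography}{99}\small

\bibitem[Agrawal and Goyal(2013)]{agrawal}
S.~Agrawal and N.~Goyal. Thompson sampling for contextual bandits with linear payoffs. \emph{ICML}, 2013.

\bibitem[Chowdhury and Gopalan(2017)]{chowdhury}
S.~R. Chowdhury and A.~Gopalan. On kernelized multi-armed bandits. \emph{ICML}, 2017.

\bibitem[Curi et~al.(2020)]{curi}
S.~Curi, F.~Berkenkamp and A.~Krause. Efficient model-based reinforcement learning through optimistic policy search and planning. \emph{NeurIPS}, 2020. arXiv:2006.08684.

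\bibitem[Ghosal and Roy(2006)]{ghosal}
S.~Ghosal and A.~Roy. Posterior consistency of Gaussian process prior for nonparametric binary regression. \emph{Annals of Statistics}, 34(5), 2006.

\bibitem[Golovin and Zhang(2020)]{golovin}
D.~Golovin and Q.~Zhang. Random hypervolume scalarizations for provable multi-objective black box optimization. \emph{ICML}, 2020. arXiv:2006.04655.

\bibitem[Kandasamy et~al.(2018)]{kandasamy}
K.~Kandasamy, A.~Krishnamurthy, J.~Schneider and B.~P\'oczos. Parallelised Bayesian optimisation via Thompson sampling. \emph{AISTATS}, 2018.

\bibitem[Kusakawa et~al.(2022)]{kusakawa}
S.~Kusakawa et~al. Bayesian optimization for cascade-type multistage processes. \emph{Neural Computation}, 34(12), 2022.

\bibitem[Lederer et~al.(2019)]{lederer}
A.~Lederer, J.~Umlauft and S.~Hirche. Uniform error bounds for Gaussian process regression with application to safe control. \emph{NeurIPS}, 2019. arXiv:1906.01376.

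\bibitem[Paria et~al.(2019)]{paria}
B.~Paria, K.~Kandasamy and B.~P\'oczos. A flexible framework for multi-objective Bayesian optimization using random scalarizations. \emph{UAI}, 2019. arXiv:1805.12168.

\bibitem[Rasmussen and Williams(2006)]{rasmussen}
C.~E. Rasmussen and C.~K.~I. Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.

\bibitem[Roy et~al.(2026)]{roy}
S.~Roy, P.~Jaiswal, A.~Bhattacharya, D.~Pati and B.~K. Mallick. Frequentist regret analysis of Gaussian process Thompson sampling via fractional posteriors. arXiv:2602.14472, 2026.

\bibitem[Russo and Van~Roy(2014)]{russo}
D.~Russo and B.~Van Roy. Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research}, 39(4), 2014.

\bibitem[Srinivas et~al.(2010)]{srinivas}
N.~Srinivas, A.~Krause, S.~Kakade and M.~Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. \emph{ICML}, 2010. arXiv:0912.3995.

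\bibitem[Sugiura et~al.(2026)]{sugiura}
S.~Sugiura, I.~Takeuchi and S.~Takeno. Randomized kriging believer for parallel Bayesian optimization with regret bounds. arXiv:2603.01470, 2026.

\bibitem[Takeno et~al.(2023)]{takeno23}
S.~Takeno, Y.~Inatsu and M.~Karasuyama. Randomized Gaussian process upper confidence bound with tighter Bayesian regret bounds. \emph{ICML}, 2023. arXiv:2302.01511.

\bibitem[Takeno et~al.(2024)]{takeno24}
S.~Takeno, Y.~Inatsu, M.~Karasuyama and I.~Takeuchi. Posterior sampling-based Bayesian optimization with tighter Bayesian regret bounds. \emph{ICML}, 2024. arXiv:2311.03760.

\bibitem[Takeno and Iwazaki(2026)]{takeno26}
S.~Takeno and S.~Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.

\end{thebibliography}

\appendix
\section{Proofs}

Appendix~\ref{app:main} is the entire proof of Theorem~\ref{thm:main}. It uses nothing from the later subsections.

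\subsection{Upper Bound on Cumulative Regret}\label{app:main}

We split the regret into two terms and bound them in turn. Write $(a)_+=\max(a,0)$, and define $D_t\in\R^K$ by
\[
D_{tk}=\max_{x\in\X}\,\bigl(f_k(x)-u_{tk}(x)\bigr)_+ .
\]

\begin{lemma}\label{lem:decomp}
For both UCB and TS,
\[
\E r_t\le \E[L_\lambda]\,\E\|D_t\|_1+(1+\sqrt{\beta_t})\,\E\bigl[L_{\lambda_t}\|w_t(x_t)\|_1\bigr].
\]
\end{lemma}

\begin{proof}
Let $\E_t$ denote expectation given $(\Hc_t,\lambda_t)$. Put $s=s_{\lambda_t}$ and $x^\star=\argmax_xs(f(x))$. Since $f(x^\star)\le u_t(x^\star)+D_t$ in every coordinate, and $s$ is monotone and Lipschitz,
\[
s(f(x^\star))\le s(u_t(x^\star))+L_{\lambda_t}\|D_t\|_1 .
\]
Next, $\E_ts(u_t(x^\star))\le\E_ts(u_t(x_t))$: for UCB because $x_t$ maximizes $s\circ u_t$, and for TS because $x_t$ and $x^\star$ have the same conditional law. Hence
\[
\E_tr_t\le L_{\lambda_t}\E_t\|D_t\|_1+L_{\lambda_t}\E_t\|u_t(x_t)-f(x_t)\|_1 .
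\]
As $x_t$ is conditionally independent of $f$, we have $\E_t|u_{tk}(x_t)-f_k(x_t)|\le(1+\sqrt{\beta_t})\,\E_tw_{tk}(x_t)$. Now take expectations, noting that $D_t$ is independent of $\lambda_t$.
\end{proof}

\begin{lemma}\label{lem:over}
For every integer $n\ge1$, we have $\E D_{tk}\le n^de^{-\beta_t/2}+2M/n$.
\end{lemma}

\begin{proof}
Condition on $\Hc_t$, and write $g=f_k-\mu_{tk}$, $w=w_{tk}$ and $b=\sqrt{\beta_t}$. Intersecting $\X$ with closed cubes of side $1/n$ covers it by at most $n^d$ nonempty compact cells. In each cell $C$, let $z_C$ minimize $w$. For $x\in C$,
\[
f_k(x)-u_{tk}(x)=g(x)-b\,w(x)\le g(z_C)-b\,w(z_C)+\Lip(g)/n ,
\]
and therefore
\[
D_{tk}\le\sum_C\bigl(g(z_C)-b\,w(z_C)\bigr)_++\Lip(g)/n .
\]
Given $\Hc_t$, the point $z_C$ is fixed and $g(z_C)\sim\mathcal N(0,w(z_C)^2)$, with $w(z_C)\le1$. So each summand has conditional mean at most $\int_0^\infty v\,\phi(v+b)\,dv\le e^{-b^2/2}$, where $\phi$ is the standard normal density and we used $\phi(v+b)\le e^{-b^2/2}\phi(v)$. Finally, $\mu_{tk}=\E[f_k\mid\Hc_t]$ gives $\Lip(\mu_{tk})\le\E[\Lip(f_k)\mid\Hc_t]$, so $\E\Lip(g)\le2M$.
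\end{proof}

\begin{lemma}[\citealp{srinivas}]\label{lem:info}
For every sequence of queries, $\sum_{t=1}^Tw_{tk}(x_t)^2\le2\gamma_{Tk}/\ln(1+\sigma_k^{-2})$.
\end{lemma}

\begin{proof}
Regard the queries as fixed, and let $v_t$ be the variance of $f_k(x_t)$ given the earlier observations of $f_k$ alone. Gaussian conditioning cannot increase a variance, so $w_{tk}(x_t)^2\le v_t\le1$. By the chain rule, the mutual information between $f_k$ and its $T$ observations is $\frac12\sum_t\ln(1+\sigma_k^{-2}v_t)\le\gamma_{Tk}$. By concavity, $\ln(1+\sigma_k^{-2}v_t)\ge v_t\ln(1+\sigma_k^{-2})$.
\end{proof}

\begin{theorem}\label{thm:final}
Let $\rho_t=\inf_{n\ge1}(n^de^{-\beta_t/2}+2M/n)$, the infimum being over integers, and let $\bar L=\E\bigl[(\frac1T\sum_{t=1}^TL_{\lambda_t}^2)^{1/2}\bigr]$. For both UCB and TS,
\begin{equation}\label{eq:final}
\E\RC(T)\le K\,\E[L_\lambda]\sum_{t=1}^T\rho_t
+(1+\sqrt{\beta_T})\,\bar L\left(2KT\sum_{k=1}^K\frac{\gamma_{Tk}}{\ln(1+\sigma_k^{-2})}\right)^{1/2}.
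\end{equation}
\end{theorem}

\begin{proof}
Sum Lemma~\ref{lem:decomp} over $t$. Lemma~\ref{lem:over} bounds the first term. For the second, use $\beta_t\le\beta_T$, the Cauchy--Schwarz inequality
\[
\sum_{t,k}L_{\lambda_t}w_{tk}(x_t)\le\Bigl(K\sum_tL_{\lambda_t}^2\Bigr)^{1/2}\Bigl(\sum_{t,k}w_{tk}(x_t)^2\Bigr)^{1/2},
\]
and Lemma~\ref{lem:info}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\beta_t=cd\ln t$, with $c=2$ in the case of TS. The choice $n=\lfloor\sqrt t\rfloor\ge\sqrt t/2$ gives $\rho_t\le(1+4M)/\sqrt t$. Thus
\[
\E\RC(T)\le LK\sqrt T\left[2+8M+\bigl(1+\sqrt{cd\ln T}\bigr)\Bigl(\frac{2\gamma_T}{\ln(1+\sigma^{-2})}\Bigr)^{1/2}\right].
\]
If $f\equiv0$ there is no regret. Otherwise $\gamma_T\ge\max_k\gamma_{1k}>0$, and the term $2+8M$ is of lower order.
\end{proof}

\subsection{Other Schedules and Domains}

\textbf{The refined bound.}
Take $n_t=\lceil Mt^2\rceil$ and $\beta_t=2\ln(t^2n_t^d)$. Then $\rho_t\le3/t^2$. With $M=dAB\sqrt\pi/2$ and $T\ge2$, inequality \eqref{eq:final} gives
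\[
\E\RC(T)\le5K\,\E[L_\lambda]+C\bar L\left(KT(d\ln T+d\ln d)\sum_{k=1}^K\frac{\gamma_{Tk}}{\ln(1+\sigma_k^{-2})}\right)^{1/2},
\]
where $C$ depends only on $AB$. This is the bound in Appendix~B.2 of \citet{paria}.

The schedule printed there is $\beta_t=\ln(t^2(Mt^2)^d/\sqrt{2\pi})$, without the factor $2$ that appears in their finite case. It is covered as well. Here $\beta_1\ge0$ forces $M\ge1$, and $n=\lfloor t\sqrt M\rfloor$ gives $\rho_t\le6\sqrt M/t$. The first term of \eqref{eq:final} is then $O(K\,\E[L_\lambda]\sqrt d\ln T)$, which the second term absorbs since $\E[L_\lambda]\le\bar L$.

\medskip\noindent
\textbf{Finite domains.}
With single points as cells, the proof of Lemma~\ref{lem:over} gives \eqref{eq:final} with $\rho_t=|\X|e^{-\beta_t/2}$.

\medskip\noindent
\textbf{Rough sample paths.}
Suppose \eqref{eq:smooth} holds for the $\alpha$-H\"older constant instead, where $0<\alpha\le1$. The same proof replaces $2M/n$ by $2M/n^\alpha$. Taking $n=\lfloor t^{1/(2\alpha)}\rfloor$ gives Theorem~\ref{thm:main} with $c\ge2/\alpha$.

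\subsection{Upper Bound on Bayes Regret}\label{app:bayes}

The Bayes regret of the first $T$ queries is
\[
\RB(T)=\int\Bigl(\max_{x\in\X}s_\lambda(f(x))-\max_{t\le T}s_\lambda(f(x_t))\Bigr)\,p(d\lambda).
\]
\citet{paria} obtain $\E\RB(T)\le\frac1T\E\RC(T)+o(1)$ from Wasserstein convergence, assuming that $s_\lambda$ is Lipschitz in $\lambda$. We do without this assumption. Our error term depends on the dimension of $\X$ and theirs on the dimension of $\lambda$, so neither is always smaller. Like \citet{golovin}, we use the fact that $\RB$ is nonincreasing.

\begin{proposition}
If $L_\lambda\le L$ for all $\lambda$, then $\E\RB(T)\le\frac1T\E\RC(T)+3LKM\,T^{-1/(d+1)}$.
\end{proposition}

\begin{proof}
Let $G=\sum_k\Lip(f_k)$. Put $\delta_1=1$ and $\delta_t=\min_{i<t}\|x_t-x_i\|_\infty$ for $t\ge2$. Since $\lambda_t$ is independent of $(f,x_1,\dots,x_{t-1})$, for $2\le t\le T$ we have
\[
\E\RB(T)\le\E\RB(t-1)=\E\Bigl[\max_xs_{\lambda_t}(f(x))-\max_{i<t}s_{\lambda_t}(f(x_i))\Bigr]\le\E[r_t+LG\delta_t].
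\]
The outer inequality also holds for $t=1$, because $\RB(T)\le LG$. With the cells of Lemma~\ref{lem:over}, $\delta_t\le1/n$ unless $x_t$ is the first query in a cell. Hence $\sum_t\delta_t\le T/n+n^d$. Average over $t$ and take $n=\lfloor T^{1/(d+1)}\rfloor$.
\end{proof}

\subsection{Auxiliary Results}\label{app:aux}

The following example explains why correlated objectives call for the joint posterior. Run UCB with $K$ separately updated GPs and $\beta_t=2\ln(t^2|\X|/\sqrt{2\pi})$, the finite-domain schedule of \citet[Appendix~B.1]{paria}.

Let $m$ be large, $T=m^6$ and $\X=\{a_1,\dots,a_m,b,b'\}$. From independent standard normals $W,Z,\xi_1,\dots,\xi_m$, define $K=m+1$ objectives by
\[
f_0(b)=W,\quad f_0(b')=Z,\quad f_0(a_j)=\frac{Z-\xi_j}{m},\qquad
f_j(a_j)=\frac{\xi_j}{2},\quad f_j(b)=-\xi_j\qquad(1\le j\le m),
\]
with all other values zero. Let every noise variance be $\sigma^2$, let $\lambda$ be uniform on $\{0,\dots,m\}$, and put $s_\lambda(y)=y_\lambda+\sigma\sum_ky_k$.

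First take $\sigma=0$. Suppose that $\lambda_1,\dots,\lambda_m\ne0$, which has probability at least $1/e$. The first query is $b$, and it reveals $\xi_j$ to the model of $f_j$ for every $j\ge1$. Afterwards, a round with $\lambda_t=j\ge1$ queries $a_j$ if $\xi_j>0$ and $b$ if $\xi_j<0$. Let $S$ be the set of $j$ for which $a_j$ has been queried. At the end of round $m$, the law of large numbers gives, in probability as $m\to\infty$,
\[
\frac{|S|}m\to\frac{1-1/e}{2}>\frac15,\qquad
\frac1m\sum_{j\in S}\xi_j\to\frac{1-1/e}{\sqrt{2\pi}}>\frac15 .
\]
So, with probability bounded away from zero, both quantities exceed $1/5$, and also $1\le W\le2$ and $\frac1{20}\le Z-W\le\frac1{10}$. We work on this event.

Suppose that $b'$ has not been queried and that $\xi_j>0$ for all $j\in S$. The model of $f_0$ assigns to $Z$ the mean $\sum_{j\in S}(Z-\xi_j)/(|S|+1)$ and the variance $1/(|S|+1)$. For large $m$ and $m<t\le T$, its upper bounds therefore satisfy
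\[
u_{t0}(b)=W,\qquad
u_{t0}(b')\le Z-\tfrac16+\sqrt{5\beta_T/m}<W,\qquad
u_{t0}(a_j)\le\frac{3+\sqrt{2\beta_T}}{m}<W .
\]
By induction, every round with $\lambda_t=0$ queries $b$ and has regret at least $1/20$. Hence $\E\RC(T)=\Omega(T/m)=\Omega(m^5)$.

On this event all maximizers are unique, and for fixed queries the acquisition values are continuous at $\sigma=0$. By Fatou's lemma, the lower bound persists when $\sigma>0$ is small enough in terms of $m$. Each Gram matrix has rank at most $m+2$ and trace at most $T$, so $\gamma_{Tk}/\ln(1+\sigma^{-2})\le m+2$ once $\sigma^{-2}\ge T$. The finite-domain bound would then give $\E\RC(T)=O(m^{9/2}\sqrt{\ln m})$, which is false for large $m$.

The instance depends on $T$ and its kernels are not stationary. It refutes the explicit bound for this misspecified model, but does not settle its asymptotic regret on a fixed instance.

\end{document}
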